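# Statistical inference for time-changed Lévy processes with an endogenous clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-frequency inference on a Lévy process $L$ from the time-changed process $L_{\mathcal T(t)}$, where the unobserved clock $\mathcal T$ consists of stopping times and may depend on $L$. Suppose that $L$ has $d\ge3$ independent nondegenerate components with exponential moments. We show that $L$ is identified, up to the unit of time, under every clock with finite moments of all orders. This is false for $d=2$. Under an exponential moment bound on the clock, and without stationarity or mixing, a linear least squares procedure estimates the cumulant function near the origin, up to the average speed of the clock, at the rate $n^{-1/2}$. For clocks of unit average speed, and Lévy densities $\nu$ with smoothness $\beta$ and tails of order $\exp(-a|x|^p)$, the minimax rate for $x^2\nu(x)$ in the uniform norm is $(\log n/\log\log n)^{-\beta(1-1/p)}$ if $p>1$ and $(\log\log n)^{-\beta}$ if $p=1$. For $p<1$ identification fails. Observing the clock improves none of these conclusions. Finally, we characterize identifiability for centered, spread-out Lévy processes with dependent components, when the processes and clocks have all moments: two such processes can be stopped so as to have the same law if and only if they have the same harmonic polynomials.

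## 1. Introduction

Running a Lévy process on a random clock is a standard way of modeling fluctuating activity in financial time series [Clark (1973), Carr et al. (2003), Carr and Wu (2004)]. The statistical literature on these models is divided by the sampling scheme. At high frequency the jumps become visible, and much can be learned with little knowledge of the clock [Figueroa-López (2009), Bull (2014)]. Even sampling times that depend on the process can then be handled [Rosenbaum and Tankov (2011), Li et al. (2014)]. This paper concerns the low-frequency setup, where the distance between observations is fixed.

Let $L$ be a $d$-dimensional Lévy process with characteristic exponent $\psi$, and let $Y_t=L_{\mathcal T(t)}$. If $\mathcal T$ is independent of $L$, an increment of $Y$ has the characteristic function $\mathcal L(-\psi(u))$, where $\mathcal L$ is the Laplace transform of the increment of the clock. Belomestny (2011) showed that this composite function can be taken apart when $L$ has at least two independent components. He obtained convergence rates for the Lévy densities under an unknown clock with stationary, mixing increments. Later work treats the jump activity [Belomestny and Panov (2013)], the law of the clock for known $L$ [Belomestny and Schoenmakers (2014)] and the diffusion matrix for a clock with known law [Belomestny and Trabs (2018)]. These results rest on the independence of $\mathcal T$ and $L$.

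Independence rules out the leverage effect, and any other reaction of the activity to past price moves. At first sight the assumption cannot be dropped. The composite representation is lost, and in dimension one every semimartingale is a time-changed Brownian motion [Monroe (1978)].

Our starting point is that one level set of the composite function survives. Let $\kappa(\theta)=\log \mathrm E e^{\theta^\top L_1}$, and let $T$ be a stopping time with an exponential moment. For small $\theta\in\mathbb C^d$, the identity of Wald and Dynkin gives

$$
\mathrm E e^{\theta^\top L_T}-1=\kappa(\theta)\,G(\theta),\qquad G(\theta)=\mathrm E\int_0^Te^{\theta^\top L_t}dt. \tag{1.1}
$$

The factor $G$ is an unknown function of $d$ variables, but $G(0)=\mathrm ET>0$. Hence the data determine the complex hypersurface $\{\kappa=0\}$ near the origin. For independent components its equation is $\kappa_1(\theta_1)+\dots+\kappa_d(\theta_d)=0$. When $d\ge3$, the hypersurface determines the summands up to a common factor.

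This leads to the following results.

1. For $d\ge3$ independent nonzero components, all cumulants are identified up to the unit of time, provided the process and the clock have all moments (Theorem 2.1). Two components do not suffice (Example 2.2).
2. For centered, spread-out processes under the same moment conditions, divisibility by $\kappa$ in (1.1) is the only means of telling two models apart. Here the components may be dependent (Theorem 2.3).
3. For $d\ge3$ independent nondegenerate components and under exponential moment bounds, the division can be carried out at the parametric rate, with no assumption on the dynamics of the clock (Theorem 4.1).
4. In the same setting we find the minimax rates for the Lévy densities (Theorems 4.2 and 4.3). The lower bounds hold even for an observed clock whose increments take two values.

Identity (1.1) is classical. It underlies the theory of Skorokhod embeddings for a known process [Rost (1971), Bertoin and Le Jan (1992), Döring et al. (2019)]. The special role of three summands is familiar from Pexider's functional equation [Aczél (1966)] and from the irreducibility theorem of Rubel, Squires and Taylor (1978). To our knowledge these ideas have not been used to identify an unknown Lévy process.

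Section 2 describes the model and settles identifiability. Section 3 constructs the estimates, and Section 4 states the upper and lower bounds. The main proofs are in Section 5 and the auxiliary results in Section 6.

## 2. Main setup

### 2.1. Time-changed Lévy processes

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions. Let $L$ be an $(\mathcal F_t)$-Lévy process in $\mathbb R^d$: it is adapted, and $L_{t+s}-L_t$ is independent of $\mathcal F_t$. A *time change*, or *clock*, is a nondecreasing family of finite stopping times $\mathcal T(t)$ with $\mathcal T(0)=0$. The filtration is unknown and may be larger than that of $L$.

Independent clocks are included, since they can be made $\mathcal F_0$-measurable. So is leverage. For example, let $Y_t=\int_0^t\sqrt{\rho_s}\,dW_s$, where $W$ is a $d$-dimensional Brownian motion and $\rho$ is a positive, continuous, adapted process with $\int_0^\infty\rho_s\,ds=\infty$. By the Dambis–Dubins–Schwarz construction, $Y$ has the required form with $\mathcal T(t)=\int_0^t\rho_s\,ds$, however $\rho$ depends on $W$. Dependent clocks that are not stopping times [see Fallahgoul and Nam (2018)] are not covered.

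We write $\mathbf F[f](u)=\int e^{iu^\top x}f(x)\,dx$ and $\mathrm Ee^{iu^\top L_t}=e^{t\psi(u)}$. If $L_1$ has all moments, $\kappa(\theta)=\psi(-i\theta)$ is understood as a formal power series. It converges near zero if $L_1$ has an exponential moment.

A function or series is *additive* if it has the form $\sum_kK_k(\theta_k)$ with $K_k(0)=0$. If the components of $L$ are independent, with volatilities $\sigma_k$ and Lévy measures $\nu_k$, then $\kappa$ is additive and

$$
\kappa_k'(0)=\mu_k:=\mathrm EL_1^k,\qquad \kappa_k''(z)=\int e^{zx}V_k(dx),\qquad V_k(dx)=\sigma_k^2\delta_0(dx)+x^2\nu_k(dx).
$$

This parametrization by $V_k$ follows Neumann and Reiß (2009).

### 2.2. Statistical problem

We take the sampling distance as the unit of time and observe

$$
Z_j=L_{\mathcal T(j)}-L_{\mathcal T(j-1)},\qquad j=1,\dots,n.
$$

Put $T_j=\mathcal T(j)-\mathcal T(j-1)$ and $\bar T=\mathcal T(n)/n$. Neither the $T_j$ nor their law is known, and the $Z_j$ need not be identically distributed. We want to estimate $\kappa_k$, $\sigma_k^2$ and the density $\bar\nu_k$ of $x^2\nu_k(dx)$. Speeding up $L$ while slowing down the clock leaves $Y$ unchanged, so at best $\psi$ is identified up to a positive factor.

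### 2.3. Specification analysis

Call a pair $(L,T)$ *regular* if $T$ is a stopping time with $\mathrm ET>0$, and $L_1$ and $T$ have finite moments of all orders. Call two Lévy processes *confounded* if, on suitable filtered spaces, they belong to regular pairs $(L,T)$ and $(\tilde L,\tilde T)$ with $L_T\overset d=\tilde L_{\tilde T}$. By repeating the two stopping rules independently, one then obtains two models in which the whole sequence $(Z_j)$ has the same law.

**Theorem 2.1.** *Let $d\ge3$, and let $(L,T)$ and $(\tilde L,\tilde T)$ be regular pairs with $L_T\overset d=\tilde L_{\tilde T}$. Suppose that both processes have independent components and that no component of $L$ vanishes identically. Then*

$$
\mathrm E[T]\,\kappa=\mathrm E[\tilde T]\,\tilde\kappa \tag{2.1}
$$

*as formal power series. If each $V_k$ is determined by its moments, in particular if $L_1$ has an exponential moment, then $\mathrm E[T]\psi=\mathrm E[\tilde T]\tilde\psi$ on $\mathbb R^d$.*

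Two components suffice for an independent clock. They do not suffice here.

**Example 2.2.** Let $W$ be a Brownian motion with exponent $-u^2$. Let $J$ be an independent compound Poisson process with intensity one and jump density $e^{-|x|}/2$, and let $T$ be its first jump time. Then $W_T$ and $J_T$ are independent, and both have characteristic function $(1+u^2)^{-1}$. Hence $(W,J)$ and $(J,W)$ are confounded, with $\mathrm ET=1$ in both models. One cannot even tell which component jumps.

We now allow dependent components. A Lévy process is *spread out* if, for some $t$, the law of $L_t$ has a nonzero absolutely continuous part. A polynomial is *harmonic* for $L$ if the generator of $L$ annihilates it.

**Theorem 2.3.** *Let $L$ and $\tilde L$ be centered, spread-out Lévy processes in $\mathbb R^d$, $d\ge1$, with all moments finite. The following are equivalent.*

1. *$L$ and $\tilde L$ are confounded.*
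2. *$\tilde\kappa=h\kappa$ for a formal power series $h$ with $h(0)>0$.*
3. *$L$ and $\tilde L$ have the same harmonic polynomials.*

For $d=1$ the second condition always holds, in line with Skorokhod's theorem. For $d\ge3$ we find that the determinacy condition in Theorem 2.1 is the right one.

**Corollary 2.4.** *Let $L$ be as in Theorem 2.3, with $d\ge3$ independent components. Then all $V_k$ are determined by their moments if and only if every process with independent components that is confounded with $L$ has exponent $c\psi$ for some $c>0$.*

## 3. Estimation

### 3.1. Main ideas

Let $F(\theta)=\mathrm Ee^{\theta^\top L_T}-1$. Belomestny (2011) uses the fact that, for an independent clock,

$$
\partial_kF(\theta)\,\kappa_l'(\theta_l)=\partial_lF(\theta)\,\kappa_k'(\theta_k).
$$

For a stopping time this is false in general. By (1.1), it remains true where $F(\theta)=0$. Given small $\theta_k$ and $\theta_l$, a third complex coordinate can be used to reach this set.

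A simple instance shows the role of the third component. Suppose that each $L_1^k$ has mean zero, variance one and third cumulant zero, and let

$$
f(x)=x_1^4-3x_1^2x_2^2-3x_1^2x_3^2+3x_2^2x_3^2 .
$$

The generator maps $f$ to the constant $\int x^4\nu_1(dx)$. Hence $\mathrm Ef(L_T)=\mathrm E[T]\int x^4\nu_1(dx)$ for every regular pair. A single moment of the data thus reveals whether $L^1$ jumps, whatever the leverage.

To estimate $\kappa$ we need not locate the zeros of $F$. By (1.1), the multiplier $H=G(0)/G$ makes $FH$ additive, and finding such a multiplier is a linear problem.

### 3.2. Algorithm

Let $D_r=\{\theta\in\mathbb C^d:\max_k|\theta_k|\le r\}$. For $f=\sum_\alpha f_\alpha\theta^\alpha$ put $\|f\|_r^2=\sum_\alpha|f_\alpha|^2r^{2|\alpha|}$. This is the Hardy space norm of the polydisc, so

$$
\|fg\|_r\le\sup_{D_r}|f|\;\|g\|_r,\qquad \sup_{D_{r/2}}\big(|f|+r|\partial_kf|\big)\le C_d\|f\|_r. \tag{3.1}
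$$

Let $\Pi$ be the orthogonal projection that deletes all monomials involving more than one variable.

**Step 1.** Compute $\hat F(\theta)=n^{-1}\sum_{j=1}^n(e^{\theta^\top Z_j}-1)$.

**Step 2.** Fix $r>0$. Let $\hat H$ be the unique minimizer of

$$
\|(I-\Pi)(\hat FH)\|_r^2+n^{-1}\|H\|_r^2 \tag{3.2}
$$

over real power series $H$ with $H(0)=1$. Set $\hat\kappa=\Pi(\hat F\hat H)=\sum_k\hat\kappa_k(\theta_k)$.

**Step 3.** Continue $\hat\kappa_k''$ along the imaginary axis. Let $a>0$ and $p\ge1$ be the tail parameters in (AL1) below. Put $m=\lfloor\log n/(40\log\log n)\rfloor$ and

$$
w(z)=\tan\frac{\pi z}{4a},\quad U=\frac a\pi\log m\quad(p=1);\qquad\quad w(z)=z,\quad U=\frac{a^{1/p}m^{1-1/p}}8\quad(p>1).
$$

Expand $\hat\kappa_k''(z)=\sum_j\hat a_jw(z)^j$ near zero, and set $\hat\Phi_k(u)=\sum_{j\le m}\hat a_jw(iu)^j$.

**Step 4.** Define

$$
\hat\sigma_k^2=\frac1U\int_{U/2\le|u|\le U}\hat\Phi_k(u)\,du,\qquad \hat\nu_k(x)=\frac1{2\pi}\int_{-U}^Ue^{-iux}\big(\hat\Phi_k(u)-\hat\sigma_k^2\big)du.
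$$

Polynomial extrapolation of a Fourier transform, as in Step 3, is a known device in deconvolution; see Meister (2007).

## 4. Asymptotic analysis

### 4.1. Assumptions

Fix $a,b,p,\beta>0$ and $B>1$, and a sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$.

**(AL1)** The components of $L$ are independent, and for every $k$
$$|\mu_k|\le B,\qquad V_k(\mathbb R)\ge1/B,\qquad \int e^{a|x|^p}V_k(dx)\le B.$$

**(AL2)** Each $x^2\nu_k(dx)$ has a continuous density $\bar\nu_k$ with $\int(1+|u|)^\beta|\mathbf F[\bar\nu_k](u)|\,du\le B$.

**(AT)** With probability at least $1-\varepsilon_n$,
$$n^{-1}\sum_{j=1}^ne^{bT_j}\le B\qquad\text{and}\qquad|\bar T-1|\le n^{-1/4}.$$

Let $\mathfrak M_n$ be the class of all models (filtration, process and clock) that satisfy these assumptions. The second part of (AT) fixes the unit of time. The volatilities are unknown, and the jump activity may be finite or infinite. Normal inverse Gaussian, variance Gamma and tempered stable processes satisfy (AL1) with $p=1$ and suitable constants.

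### 4.2. Parametric rates for the cumulant function

Let $\mathcal E_n=\{\bar T\ge1/2,\ n^{-1}\sum_je^{bT_j}\le B\}$.

**Theorem 4.1.** *Let $d\ge3$, and let (AL1) hold with $p\ge1$. There are $r_0,c,C>0$, depending only on $a,b,B,d$, such that for every time change and all $n\ge1$, $0<r\le r_0$ and $x\ge1$,*

$$
\mathrm P\Big(\mathcal E_n\cap\Big\{\max_k\sup_{|z|\le cr^2}|\hat\kappa_k(z)-\bar T\kappa_k(z)|>\frac{Cx^2}{r^3\sqrt n}\Big\}\Big)\le\frac C{x^2}+\frac Cn .
$$

Thus, if $r\le r_0$ is fixed and $\mathrm P(\mathcal E_n)\to1$, each cumulant multiplied by $\bar T$ is estimated with error $O_{\mathrm P}(n^{-1/2})$. The clock may be chosen by an adversary who sees the whole past of $L$.

### 4.3. Uniform rates of convergence

Put

$$
U_n=\log\log n\quad(p=1),\qquad U_n=\Big(\frac{\log n}{\log\log n}\Big)^{1-1/p}\quad(p>1).
$$

**Theorem 4.2.** *Let $d\ge3$ and $p\ge1$, and take $r=1/\log n$. There is a constant $C$ such that, for every $k$,*

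$$
\sup_{\mathfrak M_n}\mathrm P\Big(\|\hat\nu_k-\bar\nu_k\|_\infty+U_n|\hat\sigma_k^2-\sigma_k^2|>CU_n^{-\beta}\Big)\to0 .
$$

The estimates do not use $\beta$, $b$ or $B$.

### 4.4. Lower bounds

**Theorem 4.3.** *Let $d\ge1$ and $B\ge\max(2,e^{4b/3})$.*

1. *If $p\ge1$, there is $c>0$ such that*
$$
\liminf_{n\to\infty}\,\inf_{\hat\nu}\,\sup_{\mathfrak M_n}\mathrm P\big(\|\hat\nu-\bar\nu_1\|_\infty>cU_n^{-\beta}\big)\ge\tfrac12, \tag{4.1}
$$
*where the infimum is over all estimates based on $(Z_j,T_j)_{j\le n}$. The supremum may be restricted to models with i.i.d. pairs $(Z_j,T_j)$ and $T_j\in\{2/3,4/3\}$.*
2. *If $p>2$, then (4.1) also holds with the supremum restricted to $\mathcal T(t)=t$.*
3. *If $p<1$, there are two models with different $\bar\nu_1$ that belong to every $\mathfrak M_n$ and give the same law to $(Z_j,T_j)_{j\ge1}$.*

### 4.5. Extensions

Independence of the components forces the diffusion matrix to be diagonal, which Belomestny and Trabs (2018) regard as too restrictive for their setting. For centered processes, identification does not need this.

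**Proposition 4.4.** *Let $d\ge3$, and let $(L,T)$ and $(\tilde L,\tilde T)$ be regular pairs with $L_T\overset d=\tilde L_{\tilde T}$. Suppose that both Lévy measures are concentrated on the coordinate axes, and that $L_1$ is centered with nonsingular covariance matrix. The diffusion matrices are arbitrary. Then (2.1) holds. If $L_1$ has an exponential moment, then $\mathrm E[T]\psi=\mathrm E[\tilde T]\tilde\psi$.*

### 4.6. Discussion

For $d\ge3$ the minimax rate over $\mathfrak M_n$ is the same whether or not the clock is observed. In this sense two further components are as good as a record of the clock. For $p>2$ the rate is that of a Lévy process observed without any time change.

For heavier tails, feedback is costly. With a Gaussian part and an independent clock whose Laplace transform decays exponentially, Belomestny (2011) obtains the rate $(\log n)^{-\beta/2}$. For $1\le p\le2$ the rate in (4.1) is slower. Very little feedback is needed for this. In the least favorable models, the clock chooses between its two values with a conditional probability that tends to $1/2$ uniformly.

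The cut-off in Step 3 requires the tail parameters $a$ and $p$. We have not studied adaptation to them, nor the finite sample behavior of the estimates.

## 5. Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line. For $p>1$ we write $q=p/(p-1)$.

### 5.1. Proofs of Theorem 2.1 and Proposition 4.4

By Lemma 6.1, $\kappa G=\tilde\kappa\tilde G$ as formal series. Hence $\tilde\kappa=h\kappa$, where $h=G/\tilde G$ and $h(0)=\mathrm ET/\mathrm E\tilde T$. We must show that $h$ is constant. Suppose that it is not.

In Theorem 2.1, the series $(h-h(0))\kappa$ is additive. The lowest term of $\kappa_k$ is $Q_k=c_k\theta_k^{m_k}$ with $c_k\ne0$ and $m_k\in\{1,2\}$. Give $\theta_k$ the weight $2/m_k$. The part of $\kappa$ of lowest weight is then $Q=\sum_kQ_k$. Let $h_*$ be the part of $h-h(0)$ of lowest weight. It is a nonconstant polynomial, and $P=Qh_*$ is additive.

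At every complex zero of $Q$ we have $P_k'=h_*Q_k'$ for all $k$. Let $k\ne l$. Since $d\ge3$, any values $\theta_k=z$ and $\theta_l=z'$ can be completed to a zero of $Q$. Therefore

$$
P_k'(z)Q_l'(z')=P_l'(z')Q_k'(z),\qquad z,z'\in\mathbb C .
$$

All ratios $P_k'/Q_k'$ thus equal one constant $c$. So $P=cQ$ and $h_*=c$, a contradiction. This proves (2.1). It follows that $\mathrm E[T]\mu_k=\mathrm E[\tilde T]\tilde\mu_k$, and that $\mathrm E[T]V_k$ and $\mathrm E[\tilde T]\tilde V_k$ have the same moments. The last assertion of the theorem follows.

In Proposition 4.4, use the ordinary degree. The lowest part $Q$ of $\kappa$ is a quadratic form of rank $d\ge3$, so it is irreducible over $\mathbb C$. The terms of $\kappa$ and $\tilde\kappa$ of degree at least three are additive. Hence $Qh_*=\sum_kc_k\theta_k^j$ for some $j\ge3$, with not all $c_k$ zero.

If at most two $c_k$ are nonzero, the right-hand side is a product of linear forms. If at least three are nonzero, it is irreducible, since in the variables that occur it defines a smooth projective hypersurface of positive dimension. Neither is compatible with the factor $Q$. So (2.1) holds. The last assertion follows because a law with an exponential moment is determined by its moments. ∎

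### 5.2. Proofs of Theorem 2.3 and Corollary 2.4

Lemma 6.1 shows that 1 implies 2.

The generator acts on polynomials as $\kappa(\partial)$. The pairing $\langle h,f\rangle=(h(\partial)f)(0)$ identifies formal series with the algebraic dual of the polynomials, and the transpose of $\kappa(\partial)$ is multiplication by $\kappa$. The annihilator of the harmonic polynomials is therefore the ideal generated by $\kappa$. Hence 3 holds if and only if $\tilde\kappa=h\kappa$ with $h(0)\ne0$. Comparing quadratic terms gives $h(0)>0$. So 2 and 3 are equivalent.

It remains to show that 2 implies 1. We shall stop $\tilde L$ after a long independent time and embed the resulting law in $L$. After changing the unit of time for $L$, we may assume $h(0)=1$.

*Step 1: division by $\psi$.* Since both processes are spread out,

$$
\max(\operatorname{Re}\psi(u),\operatorname{Re}\tilde\psi(u))\le-c\,(|u|^2\wedge1). \tag{5.1}
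$$

The derivatives of $\psi$ and $\tilde\psi$ of order at least two are bounded, and their gradients vanish at zero.

Suppose that the Taylor series at zero of a smooth function $\varphi$ is divisible by that of $\psi$. By Borel's lemma, $\varphi=\varphi_1\psi+\varphi_2$, where $\varphi_1$ is smooth and $\varphi_2$ vanishes to infinite order at zero. By (5.1), $\varphi_2/\psi$ is smooth, and hence so is $\varphi/\psi$. In particular, $H=\tilde\psi/\psi$ is smooth, $H(0)=1$, and all derivatives of $H$ grow at most polynomially.

*Step 2: smoothing.* Let $P_t$ be the law of $L_t$. The convolution square of a bounded integrable function is continuous. So for some $t_0$ and $\epsilon\in(0,1)$ we have $P_{t_0}\ge\epsilon\varphi(x)dx$, where $\varphi$ is a smooth, compactly supported probability density.

We use the standard splitting construction. At each of the times $t_0,2t_0,\dots$, accept the latest increment with probability given by the density of $\epsilon\varphi\,dx$ with respect to $P_{t_0}$. Let $S$ be the time of the first acceptance. Then $S/t_0$ is geometric, and $L_S$ is the sum of a variable with density $\varphi$ and an independent variable with all moments. Its density $f$ is therefore a Schwartz function.

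Construct $\tilde S$ and $\tilde f$ in the same way. By Lemma 6.1, condition 2 and Step 1, the quotient $\Xi=(\mathbf F[\tilde f]-\mathbf F[f])/\psi$ is a Schwartz function.

*Step 3: a long deterministic time.* For $t\ge1$,

$$
\mathbf F[\tilde f]e^{t\tilde\psi}-\mathbf F[f]=\psi\,\mathbf F[g_t+e_t], \tag{5.2}
$$

where $g_t=\int_0^tf*P_s\,ds\ge0$ and, with $\psi_s=s\tilde\psi+(1-s)\psi$,

$$
\mathbf F[e_t]=\Xi\,e^{t\tilde\psi}+t(H-1)\mathbf F[f]\int_0^1e^{t\psi_s}ds .
$$

By (5.1), $\mathbf F[f](v/\sqrt s)\,e^{s\psi(v/\sqrt s)}$ converges in $L^1(dv)$, as $s\to\infty$, to a nondegenerate Gaussian characteristic function. The resulting local limit theorem, integrated over $s\in[t/2,t]$, gives for large $t$

$$
g_t(x)\ge c\,t^{1-d/2},\qquad|x|\le\sqrt t. \tag{5.3}
$$

Next, each derivative of $v\mapsto t^{-1/2}\mathbf F[e_t](v/\sqrt t)$ is bounded in $L^1(dv)$, uniformly in $t\ge1$. Indeed, derivatives of order $j$ of $e^{t\psi_s(v/\sqrt t)}$ are at most $C_j(1+|v|)^je^{-c(|v|^2\wedge t)}$. On $|v|\le\sqrt t$, the function $\sqrt t\,(H(v/\sqrt t)-1)$ and its derivatives are $O(1+|v|)$. On $|v|>\sqrt t$, the Schwartz factors give integrability, and $e^{-ct}$ absorbs all powers of $t$.

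Fourier inversion now shows that

$$
|e_t(x)|\le t^{(1-d)/2}\,\omega(|x|/\sqrt t), \tag{5.4}
$$

where $\omega$ is a bounded, positive, decreasing function that decays faster than every power.

*Step 4: mixing over $t$.* Put $\Gamma_j=2^{j(d-1)}(g_{4^j}+e_{4^j})$. By (5.3) and (5.4), there is $j_0$ such that for $j\ge j_0$

$$
\Gamma_j(x)\ge2^{j/2}\quad\text{if }|x|\le2^j,\qquad\Gamma_j(x)\ge-\omega(2^{-j}|x|)\quad\text{for all }x.
$$

Define positive weights by

$$
w_{j_0}=1,\qquad w_k=2^{-k/2}\sum_{j_0\le j<k}w_j\,\omega(2^{k-1-j}),\quad k>j_0 .
$$

For every $N$ we have $2^{Nk}w_k\le C_N2^{-k/2}\sum_{j<k}2^{Nj}w_j$. Since $\prod_k(1+C_N2^{-k/2})$ is finite, $\sum_k2^{Nk}w_k<\infty$.

Given $x$, let $k\ge j_0$ be the least index with $|x|\le2^k$. Then

$$
\sum_jw_j\Gamma_j(x)\ge\sum_{j\ge k}w_j2^{j/2}-\sum_{j_0\le j<k}w_j\,\omega(2^{k-1-j})\ge\sum_{j>k}w_j2^{j/2}>0 .
$$

Let $\pi_j$ be the probabilities proportional to $w_j2^{j(d-1)}$. Let $\tilde T=\tilde S+\tilde\zeta$, where $\tilde\zeta$ is independent of everything else and $\mathrm P(\tilde\zeta=4^j)=\pi_j$. The pair $(\tilde L,\tilde T)$ is regular, and $\tilde L_{\tilde T}$ has a continuous density $f_1$ with all moments.

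The function $g=\sum_j\pi_j(g_{4^j}+e_{4^j})$ is positive. Both $g_t+e_t$ and $(1+|u|^2)\mathbf F[g_t+e_t]$ have $L^1$ norm $O(t)$, so $g$ and $(1+|u|^2)\mathbf F[g]$ are integrable. By (5.2), $\psi\mathbf F[g]=\mathbf F[f_1]-\mathbf F[f]$. Lemma 6.2 gives a regular pair $(L,T)$ such that $L_T$ has density $f_1$. This proves Theorem 2.3.

One direction of Corollary 2.4 is Theorem 2.1. Conversely, suppose that $V_k'\ne V_k$ has the same moments as $V_k$. Define a centered process $\tilde L$ by replacing $V_k$ with $(V_k+V_k')/2$. The law of $\tilde L_t$ has that of $L_{t/2}$ as a convolution factor, so $\tilde L$ is spread out. It has the same cumulants as $L$, so the two are confounded. Its exponent differs from $\psi$, and is no other multiple of $\psi$ because the variances agree. ∎

### 5.3. Proof of Theorem 4.1

*Step 1: localization.* Let $\zeta$ be the first time at which the continuous adapted process

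$$
t\mapsto\sum_{j\le n}\exp\big(b\,[t\wedge\mathcal T(j)-t\wedge\mathcal T(j-1)]\big)
$$

exceeds $Bn$. Replacing $\mathcal T$ by $\mathcal T\wedge\zeta$ changes nothing on $\mathcal E_n$. So we may assume that $\sum_je^{bT_j}\le Bn$ holds surely.

*Step 2: the empirical form of (1.1).* The process $X_s^j=L_{\mathcal T(j-1)+s}-L_{\mathcal T(j-1)}$ is a copy of $L$, independent of $\mathcal F_{\mathcal T(j-1)}$, and $T_j$ is a bounded stopping time of the shifted filtration. Write

$$
\hat F=\kappa G_n+M_n,\qquad G_n(\theta)=\frac1n\sum_j\int_0^{T_j}e^{\theta^\top X^j_s}ds. \tag{5.5}
$$

Note that $G_n(0)=\bar T$. Choose $r_1\le a/8$ so that $|\kappa|\le b/2$ on $D_{4r_1}$.

For real $\theta\in D_{r_1}$, put $\xi_j=\int_0^{T_j}e^{2\theta^\top X_s^j-bs}ds$. The inequality $2e^y\le e^{bs}+e^{2y-bs}$ and the Cauchy–Schwarz inequality give

$$
G_n(\theta)\le\frac B{2b}+\frac1{2n}\sum_j\xi_j,\qquad \mathrm E[\xi_j^2\mid\mathcal F_{\mathcal T(j-1)}]\le\frac1b\int_0^\infty e^{s\kappa(4\theta)-bs}ds\le\frac2{b^2}.
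$$

Hence $\mathrm EG_n(\theta)\le C$. Chebyshev's inequality for the martingale differences $\xi_j-\mathrm E[\xi_j|\mathcal F_{\mathcal T(j-1)}]$ gives $\mathrm P(G_n(\theta)>C)\le C/n$. On $D_{r_1}$, the modulus of $G_n$ is at most the sum of its values at the $2^d$ points $(\pm r_1,\dots,\pm r_1)$. So $\sup_{D_{r_1}}|G_n|\le C$ outside an event of probability $C/n$.

The $j$th summand of $nM_n(\theta)$ is the martingale $e^{\theta^\top X^j_s}-1-\kappa(\theta)\int_0^se^{\theta^\top X_v^j}dv$, stopped at $T_j$. The summands are orthogonal. Computing their predictable brackets gives, for $\theta\in D_{r_1/2}$,

$$
\mathrm E|M_n(\theta)|^2=n^{-1}\big(\kappa(2\operatorname{Re}\theta)-2\operatorname{Re}\kappa(\theta)\big)\,\mathrm EG_n(2\operatorname{Re}\theta)\le C/n .
$$

Integrate over the torus of radius $r_1/2$ and apply (3.1). This gives $\mathrm E\sup_{D_{r_1/4}}|M_n|^2\le C/n$. Thus, outside an event of probability $C/x^2+C/n$,

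$$
\sup_{D_{r_1}}|G_n|\le C,\qquad\sup_{D_{r_1/4}}|M_n|\le x/\sqrt n. \tag{5.6}
$$

*Step 3: the least squares problem.* Work on the intersection of (5.6) and $\mathcal E_n$. By Cauchy's estimate we can choose $r_0\le r_1/4$ so that $|G_n-\bar T|\le1/4$ on $D_{r_0}$. Then $H^*=\bar T/G_n$ satisfies $H^*(0)=1$ and $|H^*|\le2$ on $D_r$.

Since $\hat FH^*=\bar T\kappa+M_nH^*$ and $\kappa$ is additive, the value of (3.2) at $H^*$ is at most $(4x^2+4)/n$. Consequently

$$
\|\hat H\|_r\le3x,\qquad\|\hat F\hat H-\hat\kappa\|_r\le3x/\sqrt n .
$$

By (5.5) and (5.6), $\|\hat\kappa-\kappa G_n\hat H\|_r\le6x^2/\sqrt n$. Now apply Lemma 6.3 with $h=G_n\hat H$, for which $h(0)=\bar T$. ∎

### 5.4. Proof of Theorem 4.2

Apply Theorem 4.1 with $x=n^{1/8}$ and use (AT). With probability tending to one uniformly over $\mathfrak M_n$,

$$
|\hat\kappa_k(z)-\kappa_k(z)|\le Cn^{-1/4}\log^3n,\qquad|z|\le c/\log^2n .
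$$

Work on this event, with $n$ large. By Cauchy's estimate, $|\hat\kappa_k''-\kappa_k''|\le n^{-1/5}$ on the disc of half the radius. The image of that disc under $w$ contains $\{|w|\le\log^{-3}n\}$.

Write $\kappa_k''=\sum_ja_jw^j$. Then $|\hat a_j-a_j|\le n^{-1/5}\log^{3j}n$. For $|u|\le U$ we have $|w(iu)|\le\log n$, so

$$
\sum_{j\le m}|\hat a_j-a_j|\,|w(iu)|^j\le2n^{-1/5}(\log n)^{4m}\le2n^{-1/10}.
$$

We next bound the remainder $\sum_{j>m}|a_j||w(iu)|^j$ for $|u|\le U$.

If $p=1$, then $w$ maps the strip $|\operatorname{Re}z|<a$ conformally onto the unit disc, and $|\kappa_k''|\le B$ on the strip. Hence $|a_j|\le B$. Moreover $|w(iu)|=\tanh(\pi|u|/(4a))\le1-m^{-1/2}$. The remainder is at most $B\sqrt m\,e^{-\sqrt m}$.

If $p>1$, Young's inequality gives $|\kappa_k''(z)|\le B\exp((a^{-1/p}|z|)^q)$. On $|z|=8U$ this bound equals $Be^m$. The remainder is therefore at most $Be^m8^{-m}$.

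In both cases $U\asymp U_n$. Since $\kappa_k''(iu)=\sigma_k^2+\mathbf F[\bar\nu_k](u)$, we obtain

$$
\sup_{|u|\le U}\big|\hat\Phi_k(u)-\sigma_k^2-\mathbf F[\bar\nu_k](u)\big|\le U^{-\beta-1}.
$$

By (AL2), $\int_{|u|\ge U/2}|\mathbf F[\bar\nu_k]|\le CU^{-\beta}$. This gives first $|\hat\sigma_k^2-\sigma_k^2|\le CU^{-\beta-1}$ and then, by Fourier inversion, $\|\hat\nu_k-\bar\nu_k\|_\infty\le CU^{-\beta}$. ∎

### 5.5. Proof of Theorem 4.3

We construct two one-dimensional models with $T_j\in\{1,2\}$. At the end we speed up the process by the factor $3/2$ and slow down the clock accordingly.

*Notation.* Let

$$
\lambda_0(x)=\epsilon_0\exp\big(-2a(1+x^2)^{p/2}\big),\qquad\psi_0(u)=-u^2/2+\int(e^{iux}-1)\lambda_0(x)dx ,
$$

where $\epsilon_0$ is small. Let $g_0$ be the density with characteristic function $\phi_0=e^{\psi_0}$. Write $g_0=\gamma*g_*$, where $\gamma$ is the $N(0,1/2)$ density. The density $g_*$ is the convolution of $\gamma$ with a compound Poisson law.

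Define a submultiplicative weight $\varpi$ and an interval $I$ as follows.

- If $p<1$, let $\varpi(y)=e^{2a|y|^p}$ and $I=\mathbb R$.
- If $p\ge1$, let $\varpi(y)=e^{\vartheta|y|}$ and $I=[-\log^2n,\log^2n]$. Here $\vartheta=2a$ for $p=1$, and $\vartheta=C_0(\log\log n)^{1/q}$ for $p>1$, with $C_0$ from Lemma 6.4.

For a signed measure $\varrho$ put $\|\varrho\|_\varpi=\int\varpi\,d|\varrho|$. Lemma 6.4 shows that

$$
|\varrho*g_0|+|\varrho*g_*|\le C\|\varrho\|_\varpi\,g_0\qquad\text{on }I. \tag{5.7}
$$

From now on, $U=AU_n$ with a suitable constant $A$ if $p\ge1$, and limits are taken as $n\to\infty$. If $p<1$, then $U$ is a free parameter and limits are taken as $U\to\infty$. Put $\delta=n^{-2}$ in the first case and $\delta=0$ in the second.

Lemma 6.5 provides real even functions $f$ and $\mathcal K$, and a number $R>0$, with the following properties.

- **(a)** $|f|\le C\lambda_0$, $\ \sup_xx^2|f(x)|\ge c$, $\ \int(1+|u|)^\beta|\mathbf F[x^2f]|\,du\le CU^\beta$, and $\|f\|_\varpi=o(U^\beta)$.
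- **(b)** $\mathcal K(0)=1$ and $|\mathcal K|\le1$. The function $\gamma_{\mathcal K}$ with Fourier transform $\mathcal K\,\mathbf F[\gamma]$ satisfies $\|\gamma_{\mathcal K}-\gamma\|_\varpi\to0$.
- **(c)** $|\mathbf F[f]|\le\delta$ on $[-2R,2R]$, and $|\mathcal K|\le\delta$ outside this interval. If $p>2$, then also $R^2/\log n\to\infty$.

*The two processes.* Put $\lambda_1=\lambda_0+\epsilon_1U^{-\beta}f$. Choose first $\epsilon_0$ and then $\epsilon_1$ small. By (a), we have $0\le\lambda_1\le2\lambda_0$, and the measures $\frac32(\delta_0+x^2\lambda_i\,dx)$, $i=0,1$, satisfy (AL1) and (AL2). Moreover,

$$
\sup_xx^2|\lambda_1(x)-\lambda_0(x)|\ge cU^{-\beta}. \tag{5.8}
$$

The exponent corresponding to $\lambda_1$ is $\psi_1=\psi_0+\eta$, where $\eta$ is the Fourier transform of

$$
\varrho=\epsilon_1U^{-\beta}\big(f\,dx-\mathbf F[f](0)\,\delta_0\big).
$$

By (a), $\|\varrho\|_\varpi\to0$. By (c), $|\eta|\le2\delta$ on $[-2R,2R]$, and $|\eta\mathcal K|\le2\delta$ on $\mathbb R$.

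Let $g_1$ be the density with characteristic function $\phi_1=e^{\psi_1}$, and let $s=\gamma_{\mathcal K}*g_*$. We have $g_1-g_0=g_0*\sum_{j\ge1}\varrho^{*j}/j!$ and $s-g_0=(\gamma_{\mathcal K}-\gamma)*g_*$. Hence (5.7) implies

$$
g_1/g_0\to1\quad\text{and}\quad s/g_0\to1,\qquad\text{uniformly on }I. \tag{5.9}
$$

*The two clocks.* Define

$$
k_0=\tfrac32s-g_1,\qquad k_1=\tfrac32s-g_0 .
$$

Then $\int k_i=1/2$, and by (5.9) $k_i/g_i\to1/2$ uniformly on $I$.

In model $i$, inspect the process at time $1$. If $L_1=x\in I$, continue to time $2$ with probability $k_i(x)/g_i(x)$. If $x\notin I$, continue with probability $1/2$. Otherwise stop at time $1$. Repeat this rule independently.

Suppose first that $I=\mathbb R$. The law of $(T,L_T)$ has density $g_i-k_i$ on $\{T=1\}$ and density $k_i*g_i$ on $\{T=2\}$. By construction,

$$
g_0-k_0=g_1-k_1,\qquad\mathbf F[k_0*g_0-k_1*g_1]=\tfrac32\,\mathcal K\phi_0^2\,(1-e^\eta). \tag{5.10}
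$$

For $p<1$ we have $\eta\mathcal K=0$, so the two laws coincide, and $\mathrm ET=3/2$.

Now let $p\ge1$. The functions $g_i$, $g_*$ and $\gamma_{\mathcal K}$ are bounded in $L^1(e^{a|x|}dx)$. Hence so are $k_i$ and $k_i*g_i$, and all of them have absolute mass $O(n^{-2})$ outside $I$. The modification of the rule outside $I$ therefore changes the densities above by $O(n^{-2})$ in $L^1$. By (5.10), $\|k_0*g_0-k_1*g_1\|_\infty\le Cn^{-2}$. The two laws of $(T,L_T)$ are thus at total variation distance $O(n^{-2}\log^2n)$, and $\mathrm ET=3/2+O(n^{-2})$.

*Conclusion.* After the rescaling, the $T_j$ are i.i.d. with values in $\{2/3,4/3\}$. Their mean is $1+O(n^{-2})$, and exactly $1$ if $p<1$. So (AT) holds by Chebyshev's inequality.

Let the other $d-1$ components be independent standard Brownian motions. Given the first component and the clock, they have the same law in both models.

For $p<1$, fixing a large $U$ proves part 3. For $p\ge1$, the total variation distance between the laws of the two samples tends to zero. The two-point argument and (5.8) prove part 1.

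For part 2, take $\mathcal T(t)=t$. The characteristic functions of the increments differ by $e^{3\psi_0/2}(e^{3\eta/2}-1)$. By (c), this has $L^1$ norm at most $C(n^{-2}+e^{-R^2})=O(n^{-2})$. The same tail bound and the two-point argument complete the proof. ∎

## 6. Auxiliary results

### 6.1. Some results on stopped Lévy processes

**Lemma 6.1.** *If $(L,T)$ is regular, then $L_T$ has all moments, and (1.1) holds as an identity of formal power series.*

*Proof.* For every integer $N\ge1$ we have $\mathrm E\sup_{t\le j}|L_t|^{2N}\le Cj^{2N}$. Hence

$$
\mathrm E\sup_{t\le T}|L_t|^N\le C\sum_{j\ge1}j^N\,\mathrm P(T\ge j-1)^{1/2}<\infty .
$$

For a polynomial $f$, the process $f(L_t)-\int_0^t(\kappa(\partial)f)(L_s)ds$ is a martingale. Stop it at $T\wedge t$ and let $t\to\infty$. By dominated convergence,

$$
\mathrm Ef(L_T)-f(0)=\mathrm E\int_0^T(\kappa(\partial)f)(L_s)\,ds .
$$

For $f(x)=x^\alpha/\alpha!$, this is the coefficient of $\theta^\alpha$ in (1.1). ∎

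The next lemma is a version of the embedding criteria of Rost (1971) and Döring et al. (2019). We include a proof because we need it in dimension $d$ and with moment bounds.

**Lemma 6.2.** *Let $L$ be centered, with all moments and nonsingular covariance. Let $S$ be an integrable stopping time such that $L_S$ has a continuous density $f$. Let $f_1$ be a continuous probability density with all moments. Suppose that $g>0$ is continuous and integrable, that $(1+|u|^2)\mathbf F[g]$ is integrable, and that $\psi\mathbf F[g]=\mathbf F[f_1]-\mathbf F[f]$. Then, after adding an independent variable to $\mathcal F_0$, there is a stopping time $T\ge S$ with all moments such that $L_T$ has density $f_1$.*

*Proof.* The function $k=f_1/g$ is continuous. Let $T=S+\zeta$, where $\zeta$ is the first time at which $\int_0^tk(L_{S+s})ds$ exceeds an independent standard exponential variable.

By time reversal, the expected occupation measure of $(L_{S+t})_{t<\zeta}$ has the density

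$$
g^\circ(x)=\mathrm E\int_0^\infty f(x-L_t)\,D_t\,dt,\qquad D_t=\exp\Big(-\int_0^tk(x-L_s)ds\Big).
$$

Let $\mathcal A^*$ be the generator of $-L$. By assumption, $g\in C_b^2$ and $\mathcal A^*g-kg=-f$. Itô's formula shows that

$$
g(x-L_t)D_t+\int_0^tf(x-L_s)D_s\,ds
$$

is a nonnegative local martingale. Hence $g^\circ\le g$, and $\mathrm E\zeta\le\int g<\infty$. In particular $T$ is finite, and $L_T$ has the density $kg^\circ\le f_1$. Both functions integrate to one, so they agree almost everywhere.

Since $\mathrm ET<\infty$, the martingale $L_{t\wedge T}$ is bounded in $L^2$. Its limit has all moments. By Doob's inequality, so does $L^*=\sup_{t\le T}|L_t|$. Splitting $[0,t]$ into blocks of length $\sqrt t$ gives

$$
\mathrm P(T>t)\le\mathrm P(L^*>t^{1/4})+\mathrm P\big(|L_{\sqrt t}|\le2t^{1/4}\big)^{\lfloor\sqrt t\rfloor}.
$$

By the central limit theorem, the probability in the last term converges to a limit less than one. So both terms decay faster than every power of $t$. ∎

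### 6.2. Stability of additive factorizations

**Lemma 6.3.** *Let $d\ge3$, and let (AL1) hold with $p\ge1$. There are $r_0,c,C>0$, depending only on $a,B,d$, with the following property. Let $r\le r_0$, and let $h$ and $K$ be holomorphic in the interior of $D_r$, with $K$ additive. If $\|K-\kappa h\|_r\le\delta$, then*

$$
|K_k(z)-h(0)\kappa_k(z)|\le C\delta r^{-3},\qquad|z|\le cr^2,\quad k=1,\dots,d.
$$

*Proof.* The first three derivatives of $\kappa_k$ are bounded on $|z|\le a/2$. Put $v_k=V_k(\mathbb R)\ge1/B$ and $z_k=-2\mu_k/v_k$. Then

$$
\kappa_k(z)=\tfrac12v_k\,z(z-z_k)+O(|z|^3).
$$

One of the circles $|z|=s/4$ and $|z|=s/2$ is at distance at least $s/8$ from $z_k$. Hence, for $s\le r_0$ with $r_0$ small,

$$
|\kappa_k|\ge s^2/(128B)\quad\text{on one of the circles }|z|=s/4,\ |z|=s/2. \tag{6.1}
$$

By Rouché's theorem, each $\kappa_k$ takes every value of modulus less than $r^2/(128B)$ in the disc $|z|\le r/2$.

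Let $\rho=cr^2$ with $c$ small. Let $k\ne l$ and $|z|,|z'|\le\rho$. Using a third coordinate, we find $\theta\in D_{r/2}$ with $\theta_k=z$, $\theta_l=z'$ and $\kappa(\theta)=0$.

Put $e=K-\kappa h$. At this point $\theta$ we have $K_j'=\kappa_j'h+\partial_je$ for all $j$. Eliminating $h$ and using (3.1) gives

$$
|K_k'(z)\kappa_l'(z')-K_l'(z')\kappa_k'(z)|\le C\delta/r .
$$

Since $\kappa_l''\ge1/(2B)$ on $[-\rho,\rho]$, we can fix $z'\in\{-\rho,\rho\}$ with $|\kappa_l'(z')|\ge\rho/(2B)$. Put $\lambda=K_l'(z')/\kappa_l'(z')$. Then $|K_k'-\lambda\kappa_k'|\le C\delta/(r\rho)$ on $|z|\le\rho$. Integration gives

$$
|K_k(z)-\lambda\kappa_k(z)|\le C\delta/r,\qquad|z|\le\rho. \tag{6.2}
$$

On the $k$th coordinate axis, $\kappa_k\,(h-\lambda)=K_k-\lambda\kappa_k-e$. By (6.2) and (3.1), this has modulus at most $C\delta/r$ for $|z|\le\rho$. Now (6.1) with $s=\rho$ and the maximum principle give $|h(0)-\lambda|\le C\delta/(r\rho^2)$. Combining this with (6.2) and $|\kappa_k(z)|\le C\rho$ proves the lemma. ∎

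### 6.3. Lemmas for the lower bounds

We use the notation of Section 5.5.

**Lemma 6.4.** *There are constants $C$ and $C_0$ such that, for large $n$,*

$$
g_0(x-y)+g_*(x-y)\le C\varpi(y)\,g_0(x),\qquad x\in I,\ y\in\mathbb R .
$$

*Proof.* Let $p\le1$. Then $\varpi(y)^{-1}\le\lambda_0(x-y)/\lambda_0(x)\le\varpi(y)$ for all $x$ and $y$. These inequalities pass to $g_\circ=\sum_{j\ge1}\lambda_0^{*j}/j!$. So the convolution of $g_\circ$ with a fixed Gaussian density lies between two constant multiples of $g_\circ$. The Gaussian density itself is at most $C\lambda_0\le Cg_\circ$. Hence $g_0\asymp g_*\asymp g_\circ$, and the claim follows.

Let $p>1$. We use the saddlepoint method, and by symmetry take $x\ge0$. Let $\kappa_0(z)=\psi_0(-iz)$, and define $\theta\ge0$ by $\kappa_0'(\theta)=x$. Put

$$
E_\theta(u)=\exp\big(\kappa_0(\theta+iu)-\kappa_0(\theta)-iux\big).
$$

Fourier inversion along the line $\operatorname{Re}z=\theta$ gives

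$$
\frac{\max(g_0(x-y),g_*(x-y))}{g_0(x)}\le e^{\theta y}\,\frac{\int e^{u^2/4}|E_\theta(u)|\,du}{\int E_\theta(u)\,du}. \tag{6.3}
$$

The ratio of integrals is continuous in $\theta$. We show that it tends to one as $\theta\to\infty$.

Let $\Lambda=\max_ve^{\theta v}\lambda_0(v)$, so that $\log\Lambda\sim c\theta^q$. On the unit interval to the left of the maximizer, $e^{\theta v}\lambda_0(v)\ge e^{-\theta}\Lambda=\Lambda^{1+o(1)}$. For $|v|\ge C\theta^{q-1}$ this function is at most $e^{-a|v|^p}$. Therefore $x$, $\kappa_0''(\theta)$ and $\int|v|^3e^{\theta v}\lambda_0(v)dv$ all equal $\Lambda^{1+o(1)}$, and

$$
|E_\theta(u)|=\exp\Big(-\frac{u^2}2-\int(1-\cos uv)e^{\theta v}\lambda_0(v)dv\Big)\le\exp\Big(-\frac{u^2}2-\Lambda^{1+o(1)}(u^2\wedge1)\Big).
$$

The range $|u|>\Lambda^{-2/5}$ contributes $O(\exp(-\Lambda^{1/6}))$ to both integrals in (6.3). On the remaining range, $E_\theta(u)=\exp(-\kappa_0''(\theta)u^2/2+o(1))$ uniformly. Both integrals are thus asymptotic to $(2\pi/\kappa_0''(\theta))^{1/2}$.

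Finally, $x=\Lambda^{1+o(1)}$ shows that $\theta\le C_0(\log\log n)^{1/q}$ whenever $x\le\log^2n$. ∎

**Lemma 6.5.** *There exist $f$, $\mathcal K$ and $R$ (and, for $p\ge1$, a constant $A$) with the properties (a)–(c) of Section 5.5.*

*Proof.* *The case $p<1$.* Fix $p'\in(p,1)$ and put $a_j=cj^{-1/p'}$, with $c$ such that $\sum_ja_j=1/2$. Let $\omega$ be the probability density proportional to $\prod_j(\sin(a_jx)/(a_jx))^2$. Then $\mathbf F[\omega]$ is supported in $[-1,1]$. Counting the factors with $a_j|x|\ge e$ gives $\omega(x)\le Ce^{-c|x|^{p'}}$.

Take $f(x)=\omega(x)\cos(Ux)$, $\mathcal K(u)=\mathbf F[\omega](2u/U)$ and $R=U/4$. Properties (a) and (c) are immediate for large $U$. Property (b) follows by dominated convergence from

$$
\|\gamma_{\mathcal K}-\gamma\|_\varpi\le\int\omega(y)\,\|\gamma(\cdot-2y/U)-\gamma\|_\varpi\,dy .
$$

*The function $\mathcal K$ for $p\ge1$.* Put $\ell=\vartheta+1$. For $p=1$, let $R=2\ell\log\log n$ and $U=4R$. For $p>1$, let $R=U^\tau$, where $\tau\in(0,1)$ is fixed and $\tau>q/2$ if $p>2$. The last choice gives $R^2/\log n\to\infty$. In both cases $e^{R/\ell}\ge\log^2n$ for large $n$, and $\ell^2/4-R/\ell\to-\infty$. Define

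$$
\mathcal K(z)=\exp\big(-e^{-R/\ell}(\cosh(z/\ell)-1)\big).
$$

For real $|u|\ge2R$ we have $\mathcal K(u)\le\exp(1-\frac12e^{R/\ell})\le n^{-2}$.

On $|\operatorname{Im}z|\le\ell$ the exponent has real part at most one, so $|\mathcal K(z)-1|\le Ce^{-R/\ell}e^{|\operatorname{Re}z|}$ there. Shifting the contour gives

$$
|\gamma_{\mathcal K}(x)-\gamma(x)|\le Ce^{\ell^2/4-R/\ell}e^{-\ell|x|}.
$$

This proves (b) and the assertion on $\mathcal K$ in (c).

*The function $f$ for $p=1$.* Define $\omega$ by $\mathbf F[\omega](u)=\exp(-\cosh(u/\ell))$. A contour shift gives $|\omega(x)|\le Ce^{-\ell|x|}$. Hence $f(x)=\omega(x)\cos(Ux)$ satisfies (a). For $|u|\le2R=U/2$ we have $|\mathbf F[f](u)|\le\exp(-\frac12e^{2R/\ell})\le n^{-2}$.

*The function $f$ for $p>1$.* Fix an integer $N>q/2$ and let $\chi(z)=1-\cos^{2N}(\pi z/2)$. We claim that

$$
|\chi(s+it)|\le\exp(C_1|t|^q),\qquad s,t\in\mathbb R. \tag{6.4}
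$$

For $|t|\ge1$ this is clear. For $|t|\le1$, write $\cos(\pi(s+it)/2)=\xi+\xi'$, with $\xi=\cos(\pi s/2)$ and $|\xi'|\le C|t|$. The binomial formula and Young's inequality give $|(\xi+\xi')^{2N}-\xi^{2N}|\le\xi^{2N}+C|t|^{2N}$. Hence $|\chi|\le(1-\xi^{2N})+\xi^{2N}+C|t|^{2N}$, which proves (6.4).

Let $\omega\ne0$ be real, smooth, even and supported in $[-1,1]$. With $M=\lfloor\epsilon U^q\rfloor$ for a small fixed $\epsilon$, define $f$ by

$$
\mathbf F[f](z)=\tfrac12\,\chi(z/U)^M\big(\mathbf F[\omega](z-U)+\mathbf F[\omega](z+U)\big).
$$

By (6.4) and the Paley–Wiener bounds, for every $j$,

$$
|\mathbf F[f](u+iv)|\le C_j\,e^{|v|+C_1\epsilon|v|^q}\sum_\pm(1+|u\pm U|)^{-j}. \tag{6.5}
$$

Cauchy's estimate on unit discs then bounds $\mathbf F[x^2f]=-\mathbf F[f]''$ as required in (a). A contour shift in (6.5) gives

$$
|f(x)|\le C\exp(-v|x|+v+C_1\epsilon v^q),\qquad v\ge0 .
$$

The choice $v=3a|x|^{p-1}$ shows that $|f|\le C\lambda_0$ if $\epsilon$ is small. The choice $v=\ell$ gives $\|f\|_\varpi\le(\log n)^{C_1C_0^q\epsilon+o(1)}$. This is $o(U^\beta)$ once $C_1C_0^q\epsilon<\beta/q$.

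On the real line $0\le\chi\le1$. Since $2N>q$, we have $\chi(\pm1+u/U)^M\to1$ for each fixed $u$. By dominated convergence, $f(x)-\omega(x)\cos(Ux)\to0$ uniformly. Hence $\sup_xx^2|f(x)|\ge c$, and (a) is proved.

Finally, $\chi(s)\le Cs^2$ for real $s$. So for $|u|\le2R=2U^\tau$ and large $n$,

$$
|\mathbf F[f](u)|\le C\,(CU^{2\tau-2})^M\le\exp\big(-(1-\tau)M\log U\big).
$$

With $U=AU_n$ we have $M\log U\sim\epsilon A^qq^{-1}\log n$. The right-hand side is therefore at most $n^{-2}$ if $A$ is large enough. This completes (c). ∎
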